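\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Thresholds for Full Cooperation Under Imitation in Heterogeneous Prisoner's Dilemma Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals who copy the highest earner are expected to abandon cooperation when each of them faces a prisoner's dilemma and the population is well mixed. Such populations are known to equilibrate. We ask which equilibrium they reach when every agent may have her own payoff matrix and agents are activated uniformly at random. We show that it can be full cooperation, with probability tending to one as the population grows. If the top-earning position passes from one agent to the next in short stretches as the number of cooperators changes, then imitation acts on a uniformly random initial state as a majority rule. This happens for donation games drawn independently from an explicit distribution with lognormal scales, at any fixed cost of cooperation. We also find the limits of the effect over all prisoner's dilemma populations. When a uniformly random fraction $p$ of the agents cooperates initially, some populations reach full cooperation with probability tending to one if and only if $p\geq1/2$. When the initial cooperators are chosen adversarially, this is possible for $p>3/4$ and impossible for $p<3/4$. Cooperation can thus spread through differences in payoffs alone, without networks, reciprocity, or punishment.
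\end{abstract}

\section{Introduction}
Copying whoever does best requires no knowledge of the game being played, and experimental subjects often do it \cite{apesteguia}. In the prisoner's dilemma, it appears to leave cooperation no chance, because a defector earns more than she would have earned as a cooperator among the same opponents. Explanations of cooperation among imitators therefore usually let cooperators meet different opponents than defectors do, for instance on a lattice \cite{nowakmay} or a network \cite{santos}. This explanation is unavailable when everybody meets everybody.

Heterogeneous payoffs have not been expected to help in a well-mixed population. Differences in background fitness suppress selection \cite{hauser}. For a class of imitation rules that includes the Moran and Fermi processes, the stationary share of cooperators is at most one half if every defector out-earns every cooperator \cite{foster}. The closest work is that of Fu and Ramazi \cite{fu}, whose model we use. They allow each agent her own payoff matrix, characterize the equilibria of highest-earner imitation, and show that prisoner's dilemma populations equilibrate. Aghaeeyan and Ramazi \cite{aghaeeyan} obtain the large-population limit of the dynamics for a fixed number of types with fixed shares. In that regime, randomly initialized prisoner's dilemma populations do end in full defection with high probability (Proposition~\ref{prop:types}). To our knowledge, the outcome for individual payoff matrices has not been determined.

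We study this outcome by following the agent who holds the top-earning position. The number of cooperators responds to her strategy quickly, whereas she revises it rarely. The population thus gets caught between a cooperating and a defecting role model until one of the two is converted. The resulting motion along the sequence of role models is locally the $(\infty,0)$-walk of den Hollander, dos Santos, and Sidoravicius, who found the sign of its speed \cite{hollander}. Their walk moves in an autonomous environment. Here the motion itself updates the environment, and the main work is to control this feedback uniformly over the payoff matrices.

The paper makes four contributions.
\emph{i)} We identify an open class of prisoner's dilemma populations in which a clear, uniformly placed initial majority takes over with high probability, even if it cooperates.
\emph{ii)} We find the initial share of cooperators needed for some prisoner's dilemma population to reach full cooperation with probability tending to one. The threshold is $1/2$ for random and $3/4$ for adversarial placement.
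\emph{iii)} We give populations in which a single cooperator is exponentially more likely to take over than a single defector.
\emph{iv)} We show that the majority rule also arises for donation games sampled independently from one fixed distribution.

\section{Imitation in prisoner's dilemma populations}
Each of the agents $1,\ldots,n$ either cooperates ($C$) or defects ($D$). Agent $i$ has the payoffs $R_i,S_i,T_i,P_i$. When there are $n^C=k$ cooperators, she earns
\begin{equation}\label{eq:utility}
\begin{split}
u_i^C(k)&=R_ik+S_i(n-k)\quad\text{if she cooperates},\\
u_i^D(k)&=T_ik+P_i(n-k)\quad\text{if she defects}.
\end{split}
\end{equation}
At every step, one agent is activated, uniformly and independently of the past. She changes her strategy if and only if no highest earner plays it. This is the update rule of \cite{fu} with the activation of \cite{aghaeeyan}.

A \emph{PD population} is one with $T_i>R_i$ and $P_i>S_i$ for all $i$, so that $u_i^D(k)>u_i^C(k)$ for all $k$. Our impossibility results cover all PD populations. Our constructions use only \emph{donation games}
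\begin{equation}\label{eq:donation}
T_i=P_i+b_i,\quad R_i=T_i-\gamma,\quad S_i=P_i-\gamma,
\end{equation}
with individual baselines $P_i$, individual benefits $b_i>\gamma$, and a common cost $\gamma>0$. These satisfy $T_i>R_i>P_i>S_i$ and $2R_i>T_i+S_i$.

Let $\rho(A)$ be the probability of reaching full cooperation when $A$ is the initial set of cooperators. Our interest is in
\begin{equation*}
\bar\rho(k)=\binom nk^{-1}\sum_{|A|=k}\rho(A),\qquad
\underline\rho(k)=\min_{|A|=k}\rho(A).
\end{equation*}
If agents copied a uniformly random individual instead, both would equal $k/n$.

\section{Example}\label{sec:example}
For a nonempty interval $J\subseteq\{1,\ldots,n-1\}$, define the population $\Pop_J$ by
\begin{equation*}
u_i^D(k)=2ik-i^2-n^2\mathbf 1_{\{i\notin J\}},\quad u_i^C(k)=u_i^D(k)-\tfrac12 .
\end{equation*}
Its agents play donation games with $b_i=2i$ and $\gamma=1/(2n)$. Since $2ik-i^2=k^2-(k-i)^2$, the highest earner is always the member of $J$ whose label is closest to $n^C$.

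Take $J=\{k-1,k\}$ and start from $k$ random cooperators. If agent $k$ cooperates, then everybody follows her. If agents $k-1$ and $k$ both defect, then everybody defects. In the remaining case, $n^C$ alternates between $k$ and $k-1$ until one of the two agents switches. The probability $w$ that agent $k$ switches first satisfies
\begin{equation*}
w=\frac{k-1}{k}\cdot\frac{1+(n-k)w}{n-k+1},
\end{equation*}
so $w=(k-1)/n$. Consequently,
\begin{equation}\label{eq:example}
\bar\rho(k)=\frac kn+\frac{k(n-k)}{n(n-1)}\cdot\frac{k-1}{n}.
\end{equation}
For $n=100$ and $k=50$, this is about $0.62$. Two role models already make cooperation more likely than it is under payoff-blind copying. Section~\ref{sec:revisit} considers longer intervals $J$.

\section{Graphical representation of role models}
As in \cite{fu}, we view $u_i^C$ and $u_i^D$ as the cooperative and defective lines of agent $i$ over the $n^C$-axis. The \emph{leader} at level $k\in\{1,\ldots,n-1\}$ is the agent whose defective line is highest at $k$, with ties resolved by the smallest label. The \emph{veto set} at $k$ is
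\begin{equation*}
\V_k=\Big\{i \,\Big|\, u_i^D(k)\geq\max_j u_j^C(k)\Big\}.
\end{equation*}

\begin{lemma}\label{lem:veto}
In a PD population at level $k$, the following hold:
\begin{enumerate}
\item the leader is in $\V_k$, and if she defects, then all highest earners defect;
\item if all members of $\V_k$ cooperate, then all highest earners cooperate.
\end{enumerate}
Moreover, the levels led by any one agent form an interval.
\end{lemma}

The highest line is thus defective at every level, but its owner may change with the level.\footnote{The proof of equilibration for PD populations in \cite{fu} takes one line to be highest at all levels. Its conclusion is unaffected, since \cite{fu} also shows that perpetual fluctuation requires a cooperative line to be highest somewhere.} This change has little effect if the types are large.

\begin{proposition}\label{prop:types}
Suppose that each payoff matrix of a PD population is shared by at least $w$ agents. From $k$ uniformly random cooperators, full defection is reached with probability at least $1-(n/w)(k/n)^w$.
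\end{proposition}

At the other extreme, we call a PD population a \emph{relay} if
\begin{enumerate}
\item $u_i^C(k)\neq u_j^D(k)$ for all $i,j$ and $1\leq k\leq n-1$;
\item $|\V_1|=|\V_{n-1}|=1$;
\item $|\V_k\cup\V_{k+1}|\leq2$ for $1\leq k\leq n-2$.
\end{enumerate}
Its \emph{mesh} is $\mu=\max_i|\{k\mid i\in\V_k\}|/n$. For fixed $n$, a small perturbation of the payoffs of a relay leaves all veto sets unchanged. Every $\Pop_J$ is a relay, and $\Pop_{\{1,\ldots,n-1\}}$ has mesh $1/n$. In a relay, the veto is handed from one agent to the next.

\begin{lemma}\label{lem:relay}
A relay has levels $k_1<\cdots<k_m$ and distinct agents $i_1,\ldots,i_m$ such that $\V_{k_j}=\{i_j\}$, and $\V_k\subseteq\{i_j,i_{j+1}\}$ for $k_j<k<k_{j+1}$. Also, $\V_k=\{i_1\}$ for $k\leq k_1$ and $\V_k=\{i_m\}$ for $k\geq k_m$.
\end{lemma}

\section{Ladders of role models}
One estimate will bound the spread of cooperation in every PD population and the spread of defection in a relay. We therefore state it without payoffs.

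A \emph{copying process} has a state $\sigma\in\{0,1\}^n$ and an arbitrary \emph{signal} $d:\{0,1\}^n\to\{0,1\}$. At every step, a uniformly random agent takes the value $d(\sigma)$. Its level is $N=\sum_i\sigma_i$. A \emph{ladder of height $h<n$} consists of integer \emph{rungs} $0=\ell_0<\ell_1<\cdots<\ell_K=h$ and $K$ distinct agents, called \emph{guards} $1,\ldots,K$, with the following property. For all $0\leq i\leq j\leq K$,
\begin{equation}\label{eq:ladder}
\left.\begin{array}{l}
\ell_i\leq N\leq\ell_j,\\
\text{all guards with index in }[i,j]\text{ are }0
\end{array}\right\}\Rightarrow d(\sigma)=0 .
\end{equation}
In particular, level $0$ is absorbing, and $N$ cannot rise past $\ell_j$ while guard $j$ is $0$. The process \emph{succeeds} if $N$ reaches $0$ before exceeding $h$.

\begin{proposition}\label{prop:ladder}
For every $p\in(0,1/2)$, there are $c,C,\delta_0,n_0>0$ with the following properties. Consider a copying process with $n\geq n_0$ agents and a ladder of height $h\leq pn$. Let the initial level be $N\in[1,h]$, and let $x$ be the least index with $\ell_x\geq N$.
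\begin{enumerate}
\item If guard $K$ is initially $0$, then the process succeeds with probability at least $c$.
\item If $\ell_j-\ell_{j-1}\leq\delta_0n$ for all $j$, then it fails with probability at most $Ce^{-c(K-x-N)}$ from every state of level $N$, and at most $Ce^{-c(K-x)}$ from a uniformly random one.
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:veto}, the leaders of any PD population are the guards of a ladder in which $N$ counts cooperators. By Lemma~\ref{lem:relay}, a relay also has a ladder in which $N$ counts defectors.

\section{Thresholds for full cooperation}
Having both ladders, a relay of small mesh eliminates whichever strategy starts in the minority.

\begin{theorem}\label{th:majority}
For every $\epsilon\in(0,1/2)$, there are $c,C>0$ such that the following holds in every relay of mesh $\mu$. If a uniformly random set of $k\geq(1/2+\epsilon)n$ agents initially plays one strategy and the rest play the other, then all agents eventually play the majority strategy with probability at least $1-Ce^{-c/\mu}$.
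\end{theorem}

No agent observes the majority, and every agent's defective line lies above her cooperative line. Nevertheless, a cooperating majority wins. In contrast, no choice of payoffs makes a randomly placed cooperating minority safe.

\begin{theorem}\label{th:minority}
For every $\epsilon\in(0,1/2)$, there is $c>0$ such that the following holds in every sufficiently large PD population. From any state with $1\leq k\leq(1/2-\epsilon)n$ cooperators in which the leader defects, the number of cooperators never exceeds $k$ with probability at least $c$.
\end{theorem}

These results lead to the two thresholds.

\begin{theorem}\label{th:threshold}
Let $k_n/n\to p\in(0,1)$, and consider sequences of PD populations of size $n\to\infty$.
\begin{enumerate}
\item Some sequence has $\bar\rho(k_n)\to1$ if and only if $p\geq1/2$.
\item Some sequence has $\underline\rho(k_n)\to1$ if $p>3/4$, and none does if $p<3/4$.
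\end{enumerate}
For the populations $\Pop_{\{1,\ldots,n-1\}}$, the convergence is exponentially fast in $n$, in part 1) when $p>1/2$ and in part 2) when $p>3/4$.
\end{theorem}

The value $3/4$ has a simple reading. An adversary can spend her $(1-p)n$ defectors on consecutive leaders and push the share of cooperators down to $2p-1$. This is a minority exactly when $p<3/4$. The theorem shows that, against a suitable population, no other placement raises the threshold.

\section{Revisiting the example}\label{sec:revisit}
For $k=\lfloor n/2\rfloor$, the probability \eqref{eq:example} tends to $5/8$. The proof of Theorem~\ref{th:threshold} shows that extending $J$ downwards from $k$ brings it arbitrarily close to one. Placing $J$ near $n$ instead favors cooperation even when it starts from one agent. Let $\rho_C$ and $\rho_D$ be the probabilities that a single, uniformly placed cooperator, respectively defector, takes over.

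\begin{corollary}\label{cor:mutant}
There are $c,C>0$ such that, for large $n$, the population $\Pop_J$ with $J=\{\lceil2n/3\rceil,\ldots,n-1\}$ has $\rho_C\geq c/n$ and $\rho_D\leq Ce^{-cn}$.
\end{corollary}

This population equilibrates \cite{fu} and has only the two extreme equilibria. Suppose that each active agent picks a uniformly random strategy with probability $\nu$. As $\nu\to0$, the stationary distribution concentrates on full cooperation and full defection in the ratio $\rho_C:\rho_D$, by the usual small-mutation reduction \cite{fudenberg}. In this limit, the population cooperates for all but an exponentially small fraction of the time. There is no conflict with the ceiling of \cite{foster}, which assumes that every defector out-earns every cooperator. Giving each agent a prisoner's dilemma does not imply that assumption.

\section{Randomly drawn donation games}
The payoffs in $\Pop_J$ depend on $n$, and the cost is so small that an agent recovers it by meeting herself in \eqref{eq:utility}. The majority rule needs neither feature. Fix any $\gamma>0$. Let $\log W_i$ be standard normal and $\Theta_i$ uniform on $[0,\pi/2]$, all independent, and give agent $i$ the donation game \eqref{eq:donation} with
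\begin{equation}\label{eq:random}
P_i=W_i\cos\Theta_i,\qquad b_i=2\gamma+W_i\sin\Theta_i .
\end{equation}
Here $W_i$ is the scale of her earnings, and $\Theta_i$ measures how much they depend on the cooperation of others.

\begin{theorem}\label{th:random}
As $n\to\infty$, the population \eqref{eq:random} is a relay with probability tending to one, and its mesh tends to zero in probability. Hence, if $k_n$ initial cooperators are chosen uniformly and independently of the payoffs, with $k_n/n\to p$, then the probability of full cooperation tends to one for $p>1/2$, and that of full defection tends to one for $p<1/2$.
\end{theorem}

A cooperator who switches to defection gains $n\gamma-b_i$, and $\max_ib_i=n^{o(1)}$ with probability tending to one. In these populations, defection is therefore strictly dominant even in the $n$-player game.

\section{Concluding remarks}
A well-mixed population of prisoner's dilemma players who copy the highest earner need not end in defection. When many individuals hold the top position in turn, the population oscillates between consecutive role models, and the oscillations tend to end in favor of the majority. No choice of payoffs improves on the resulting thresholds of $1/2$ for random and $3/4$ for adversarial initial states. Models with a fixed number of large types miss the effect, because their top-earning type almost always contains a defector.

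Three questions are left open: \emph{(i)} the largest limit of $\bar\rho(k_n)$ for $p<1/2$, which is below one and, by \eqref{eq:example}, at least $p+p^2(1-p)$; \emph{(ii)} the adversarial case at exactly $p=3/4$; \emph{(iii)} the thresholds when every payoff matrix is shared by a fixed number $w\geq2$ of agents.

\appendix
We first prove the elementary statements, then four auxiliary lemmas, and then the main results. The letters $c$ and $C$ denote positive constants that may change between occurrences. Binomial and hypergeometric tails are bounded by Hoeffding's inequality \cite{hoeffding}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:veto}]
If $i$ is the leader, then $u_j^C(k)<u_j^D(k)\leq u_i^D(k)$ for all $j$, which gives 1). An agent with the highest cooperative line is in $\V_k$. If all of $\V_k$ cooperates, she earns $\max_ju_j^C(k)$, and every defector earns less. Finally, being the leader is a conjunction of linear inequalities in $k$.
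\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:types}]
There are at most $n/w$ types, and each lacks a defector with probability at most $(k/n)^w$. While every type has a defector, all highest earners defect, so this property persists.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:relay}]
We have $\V_k=\{i\}$ if and only if $u_j^D(k)<u_i^C(k)$ for all $j\neq i$. For each $i$, these levels form an interval. List the nonempty intervals from left to right, let $i_j$ be the owner of the $j$th, and pick $k_j$ in it. The first contains $1$ and the last contains $n-1$. Between two consecutive intervals, all veto sets have two elements. By the third relay condition, they are equal and contain both owners.
\end{IEEEproof}

\subsection*{The walker}
For $\eta\in\{0,1\}^{\mathbb Z}$ and a site $s$, define $F(s,\eta)$ as follows. If $\eta_s=1$, it is the first zero to the right of $s$. If $\eta_s=0$, it is the left end of the run of zeros containing $s$. The map $F$ is nondecreasing in $s$ and in $\eta$.

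In a \emph{$z$-environment}, every site is independently set to $1$ at rate $z$ and to $0$ at rate $1-z$. It is stationary if the initial values are independent Bernoulli$(z)$. The \emph{walker started from $s$} is given by $X_0=F(s,\eta(0))$ and $X_t=F(X_{t-},\eta(t))$. The sites $X_t-1$ and $X_t$ have values $1$ and $0$ and form its \emph{trap}. Walkers with ordered starting sites and ordered environments stay ordered.

This is the $(\infty,0)$-walk of \cite{hollander}, where its law of large numbers and the sign of its speed were obtained. We include a proof because we also need the case $z=1/2$. The renewal device is the one used for dynamical percolation in \cite{peres}.

\begin{lemma}\label{lem:walker}
In the stationary $z$-environment with $0<z<1/2$, almost surely $X_t/t\to v(z)$ for a constant $v(z)<0$. For $z=1/2$, almost surely $\liminf_tX_t=-\infty$.
\end{lemma}
\begin{IEEEproof}
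Give each site rate-one Poisson marks with independent uniform labels in $[0,1]$. A mark sets its site to $1$ if its label is at most the threshold $z$, and to $0$ otherwise. The walker reads its trap continuously, and at a jump it reads the sites that determine where it lands. A site outside the trap is \emph{exposed} if it has been read and not marked since. Let $Q_t$ count the exposed sites, and call the walker \emph{fresh} if $Q_t=0$.

Given the mark times and the readings, the unexposed sites outside the trap are independent Bernoulli$(z)$. So the exposed sites and their values, seen from the walker, form a countable Markov chain. Each exposed site is marked at rate one. Jumps occur at rate one, and each adds at most $\kappa=1/z$ exposed sites in conditional mean. Hence $\E Q_t\leq e^{-t}\E Q_0+\kappa$. If $Q_t\leq4\kappa$, then with probability at least $e^{-2}(1-e^{-1})^{4\kappa}$ the next unit of time marks all exposed sites and neither trap site. Thus, for some $\alpha>0$,
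\begin{equation}\label{eq:fresh}
\Prob(Q_t=0)\geq\alpha
\end{equation}
for all large $t$ from any state, and for all $t\geq1$ from the fresh state. The fresh state is therefore reached almost surely and is positive recurrent.

The length of a jump has conditional mean at most $Q_{t-}+\kappa$, so the distance traveled by time $t$ has mean $O(t)$. It follows that the distance traveled between returns to the fresh state is integrable. By the renewal-reward theorem, $X_t/t$ tends to a constant $v(z)$ almost surely, and also in mean from a fresh start. For $z=1/2$, reflecting space and exchanging $0$ and $1$ preserves the law. The positions at the returns then form a symmetric nondegenerate random walk, which proves the second claim.

Now let $z<1/2$ and fix $t>1$. Start fresh at $0$, with Bernoulli$(1/2)$ values outside the trap. For $s\in[0,t]$, let $X^s$ be the walker for which marks up to time $s$ use threshold $1/2$ and later marks use threshold $z$. Then $X_t^s$ is nondecreasing in $s$, and $\E X_t^t=0$ by symmetry.

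To bound the increase, consider a $z$-environment with independent Bernoulli$(1/2)$ initial values. Let $h_{ab}$ be the mean position at time $t-s$ of the walker started from $0$, given that initially $(\eta_{-1},\eta_0)=(a,b)$. Define $h'_{ab}$ likewise for the walker started from $-1$. These means are finite by comparison with the stationary walkers of parameters $z$ and $1/2$. We have $h_{ab}=h'_{ab}$ unless $(a,b)=(0,1)$, so translation invariance gives $(h_{01}-h'_{01})/4=1$. By monotonicity,
\begin{equation*}
h_{11}-h_{00}\geq h_{01}-h'_{01}=4 .
\end{equation*}
Suppose that $X^t$ is fresh just before time $s$, when a mark with label in $(z,1/2]$ hits its trap. The resulting jump $X_t^s-X_t^{s-}$ has conditional mean $h_{10}-h_{00}$ for the left trap site and $h_{11}-h_{10}$ for the right one. Each site receives such marks at rate $1/2-z$. Summing these jumps and using \eqref{eq:fresh} for parameter $1/2$, we get
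\begin{equation*}
-\E X_t^0\geq4(1/2-z)\,\alpha\,(t-1).
\end{equation*}
The fresh walker with Bernoulli$(z)$ initial values can be coupled below $X^0$. Hence $v(z)<0$.
\end{IEEEproof}

\subsection*{Comparison of a ladder with the walker}
We run a copying process in continuous time by a random time change \cite[Ch.~6]{ethier}. Each agent has two independent rate-one Poisson processes, her \emph{$1$-points} and her \emph{$0$-points}. Let $U_1(t)$ and $U_0(t)$ be the amounts of time up to $t$ with signal $1$ and $0$. An agent is set to $1$ when $U_1$ reaches one of her $1$-points, and to $0$ when $U_0$ reaches one of her $0$-points. Every agent is then activated at rate one, so the sequence of states has the required law. At a stopping time, the unused parts of the Poisson processes are independent of the past.

Write $\eta_j$ for the value of guard $j$. For $j\leq0$, put $\ell_j=0$ and add a phantom guard who has her own points but affects neither $N$ nor $d$. Then \eqref{eq:ladder} holds for all $i\leq j\leq K$.

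\begin{lemma}\label{lem:window}
Given $M,T,\epsilon>0$, there are $\delta,n_0>0$ such that the following holds for any ladder with $n\geq n_0$. Let $j_-\leq s\leq j_+\leq K$, with $j_+-j_-\leq M$ and $\ell_{j_+}-\ell_{j_-}\leq\delta n$. Put $I=[\max(\ell_{j_-},1),\ell_{j_+}]$, and let the initial level be $zn\in I$ with $zn\leq\ell_s$. Start the walker from $s$ in a $z$-environment whose initial values on $[j_-,j_+]$ are those of the guards. Define the events
\begin{itemize}
\item[$A$:] the walker reaches $(-\infty,j_-]$ by time $T$ without first exceeding $j_+$;
\item[$B$:] $N$ first leaves $I$ at its lower end, with $U_1\leq2T$.
\end{itemize}
Then $\Prob(B)\geq\Prob(A)-\epsilon$.
\end{lemma}
\begin{IEEEproof}
The event $A$ depends only on the sites in $[j_-,j_+]$. Drive these sites by the points of the corresponding guards, letting a $1$-point $u$ act at time $u/z$ and a $0$-point $v$ at time $v/(1-z)$. Let $\Pi$ be the set of these guards' points in $[0,2T]$, ordered by the times at which they act. With $\phi(u,v)=(1-z)u-zv$, the point $u$ precedes $v$ if and only if $\phi(u,v)<0$.

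Choose $\zeta>0$ such that, with probability at least $1-\epsilon/2$, all points of $\Pi$ exceed $\zeta$, and $|\phi(u,v)|>\zeta$ for every $1$-point $u$ and $0$-point $v$ of $\Pi$. The expected number of violations is at most $2(M+1)\zeta+8(M+1)^2T\zeta$, so $\zeta$ need not depend on $z$.

Let $\tau$ be the exit time from $I$. The process
\begin{equation*}
Y_t=\frac{N(t)}n-z-U_1(t)+\int_0^t\frac{N(r)}n\,dr
\end{equation*}
is a martingale with $\E Y_t^2\leq t/n$. For $t\leq\tau\wedge2T$,
\begin{equation*}
|U_1(t)-zt|\leq|Y_t|+\delta+1/n+2T\delta .
\end{equation*}
For small $\delta$ and large $n$, Doob's inequality makes this at most $\zeta$ for all such $t$, with probability at least $1-\epsilon/2$. Assume both good events and $A$.

Note that $U_1(t)-zt=\phi(U_1(t),U_0(t))$. Suppose that a $1$-point $u\in\Pi$ is used at a time $t\leq\tau\wedge2T$ while a $0$-point $v\in\Pi$ is unused. Then $\phi(u,v)\leq\zeta$, hence $\phi(u,v)<0$. The same reasoning applies with the roles exchanged. So up to $\tau\wedge2T$, the copying process uses an initial segment of $\Pi$, in order. If $\tau>2T$, this segment contains every point that acts by time $T$. Indeed, $U_1(2T)\geq2zT-\zeta\geq u$ whenever $\zeta<u\leq zT$, and likewise for $0$-points.

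Move the walker along with the copying process as the points are used, and stop it at $j_-$. We claim that there is always $j\in[X,j_+]$ with
\begin{equation}\label{eq:invariant}
N\leq\ell_j\quad\text{and}\quad\eta_X=\cdots=\eta_j=0 .
\end{equation}
Initially, take $j=\max(s,X)$. An update to $0$ preserves \eqref{eq:invariant} with the same $j$. An update to $1$ requires $N<\ell_X$, by \eqref{eq:ladder} and \eqref{eq:invariant}. It cannot decrease $X$, so afterwards \eqref{eq:invariant} holds with $j=X$.

Thus $N\leq\ell_{j_+}$. By time $2T$, either $N$ has left $I$ at its lower end, or the walker has reached $j_-$. In the latter case, \eqref{eq:ladder} and \eqref{eq:invariant} keep the signal at $0$, and $U_1$ constant, until $N$ leaves $I$ at its lower end. In both cases, $B$ occurs.
\end{IEEEproof}

\subsection*{A Lyapunov function}
From here until the end of the proof of Proposition~\ref{prop:ladder}, the height satisfies $h\leq pn$ with $p<1/2$. Let $q=(1-e^{-1/4})e^{-6}$ and $a=\lceil2/q\rceil$. Let $Z[y,j)$ count the guards with value $0$ and index in $[y,j)$. For $1\leq y\leq K+1$, define
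\begin{equation*}
G_y=\max_{y\leq j\leq K+1}\big\{j-aZ[y,j)\big\}.
\end{equation*}
Then $y\leq G_y\leq K+1$, and $G_y$ is nondecreasing in $y$. Let $x$ be the least index $j\geq0$ with $\ell_j\geq N$, with $x=K+1$ if $N>h$. For $N>0$, put $G=G_x$. This is the position on the ladder, raised by a penalty when the guards above it have few zeros. Taking $j=G+r+1$ gives, for integers $r\geq0$,
\begin{equation}\label{eq:zeros}
Z[x,G+r+1)\geq(r+1)/a\quad\text{if }G+r\leq K .
\end{equation}
Let $\theta$ be the first time with $N>h$, and $s_0$ the first time with $U_0=1/4$.

\begin{lemma}\label{lem:safe}
From any state with $N\leq h$, we have
\begin{equation}\label{eq:uptime}
\Prob\big(U_1(s_0\wedge\theta)\geq3\big)\leq e^{-n/10}.
\end{equation}
Moreover, let $H\geq1$, $r\geq0$, and $1\leq y\leq K+1$. The probability that $G_y>y+r$ at some time $t\in[s_0,\theta)$ with $U_1(t)\leq H$ is at most $CHe^{-cr}$, with absolute constants.
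\end{lemma}
\begin{IEEEproof}
Each agent independently has a $1$-point in $(0,3)$ and no $0$-point in $(0,1/4]$ with probability $(1-e^{-3})e^{-1/4}>0.73$. More than $n/2$ agents do, except with probability $e^{-n/10}$. If $U_1$ reached $3$ by time $s_0\wedge\theta$, all of them would be $1$ at an earlier time, contradicting the definition of $\theta$. This proves \eqref{eq:uptime}.

For the second claim, we may assume $r\leq n$. Let $t_m$ be the first time with $U_1=3m$. If $t_m<\theta$, let $s_m$ be the first time with $U_0=U_0(t_m)+1/4$. Call a guard \emph{$m$-safe} if she has a $0$-point in $(U_0(t_m),U_0(t_m)+1/4]$ and no $1$-point in $(3m,3m+6]$. Given the past at $t_m$, guards are $m$-safe independently with probability $q$. An $m$-safe guard is $0$ throughout $[s_m,t_{m+2}]$.

By \eqref{eq:uptime} applied at $t_m$, we have $s_m\wedge\theta<t_{m+1}$ except with probability $e^{-n/10}$. If this holds for all $m\leq H/3$ with $t_m<\theta$, then the corresponding intervals $[s_m,t_{m+2}]$ cover the times in the statement. On the $m$th interval, $G_y>y+r$ implies that, for some $i>r$, fewer than $i/a\leq qi/2$ of the guards $y,\ldots,y+i-1$ are $m$-safe. This has probability at most $Ce^{-cr}$. Summing over $m$ completes the proof.
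\end{IEEEproof}

Given an integer $L$ and $\delta>0$, call an index $g\geq1$ \emph{regular} if $g+3L\leq K$ and $\ell_{g+3L}-\ell_{g-2L}\leq\delta n$. Put $\Phi=e^{G/L}$ if $N>0$, and $\Phi=0$ if $N=0$.

\begin{lemma}\label{lem:stage}
There are $L\geq16$, $\delta$, and $n_0$, depending only on $p$, such that the following holds for $n\geq n_0$. From any state with $N>0$ and $G$ regular, there is an almost surely finite stopping time $\tau\leq\theta$ with $\E\Phi(\tau)\leq\Phi(0)/2$.
\end{lemma}
\begin{IEEEproof}
All $o(1)$ terms refer to $L\to\infty$, uniformly in the state and in $n\geq L$.

\emph{Step 1: the walker.} Let $0<z\leq p$, and suppose that at least $L/(2a)$ sites in $[y,y+L)$ are initially $0$. We claim that, with probability $1-o(1)$, the walker started from $y$ reaches $(-\infty,y-3L]$ by a time $T=O(L)$ without first exceeding $y+2L$.

Fix $p'\in(p,1/2)$ and $t_*$ with $e^{-t_*}+p\leq p'$. With probability $1-o(1)$, one of these zeros is not updated by time $t_*$, so the walker stays below $y+L$ until then. At time $t_*$, the sites are independent, and each is $1$ with probability at most $p'$. From then on, we may dominate the walker by one started from $y+L$ in a stationary $p'$-environment. Lemma~\ref{lem:walker} gives the claim with $T=t_*+5L/|v(p')|$.

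\emph{Step 2: the stopping time.} Let $g=G(0)$, $j_-=g-2L$, $j_+=g+3L$, and $H=2T+4$. Let $\tau$ be the first time $t$ at which $N=0$, or $N>h$, or
\begin{equation*}
t\geq s_0\quad\text{and}\quad\big(N\notin[\ell_{j_-},\ell_{j_+}]\ \text{ or }\ U_1\geq H\big).
\end{equation*}
It is almost surely finite, since $N$ reaches $0$ if $U_1$ stays bounded and exceeds $h$ if $U_0$ stays bounded.

For an integer $0\leq r\leq n$, let $D_r$ be the event that $U_1(s_0\wedge\theta)<3$ and $x\leq g+r$ throughout $[0,s_0\wedge\theta]$. The second requirement is automatic if $g+r>K$. Otherwise, \eqref{eq:zeros} provides at least $r/a$ initial zeros among the guards in $[x,g+r]$. If one of them has no $1$-point in $(0,3)$, she blocks $N$ while $U_1<3$. With \eqref{eq:uptime}, this gives $\Prob(D_r)\geq1-Ce^{-cr}$.

\emph{Step 3: large increases are rare.} Let $4L\leq r\leq n$. On $D_r$, we have $U_1(\tau)\leq H$ and $x(\tau)\leq\max(g+r,j_++1)=g+r$. Suppose also that $N(\tau)>0$. If $g+r>K$, then $G(\tau)\leq g+r$. Otherwise, $\tau\in[s_0,\theta)$ and $G(\tau)\leq G_{g+r}(\tau)$. By Lemma~\ref{lem:safe},
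\begin{equation}\label{eq:tail}
\Prob\big(N(\tau)>0,\ G(\tau)>g+2r\big)\leq CLe^{-cr}.
\end{equation}
For $r>n$, this event is empty.

\emph{Step 4: a decrease is likely.} Put $y=g+L$. By the bound on $D_L$ and Lemma~\ref{lem:safe}, with probability $1-o(1)$ we have $s_0<\theta$, and at time $s_0$,
\begin{equation*}
U_1<3,\qquad N\leq\ell_y,\qquad G_y\leq y+L/2 .
\end{equation*}
The last inequality implies $Z[y,y+L)\geq L/(2a)$. Unless already $N<\max(\ell_{j_-},1)$, apply Step 1 and Lemma~\ref{lem:window} at time $s_0$, with $s=y$, $M=5L$, and $\epsilon=1/L$. That lemma determines $\delta$ and $n_0\geq L$ in terms of $L$. We obtain $N(\tau)<\max(\ell_{j_-},1)$ and $U_1(\tau)<H$ with probability $1-o(1)$. If $N(\tau)>0$ on this event, then $G(\tau)\leq G_{j_-}(\tau)$. By Lemma~\ref{lem:safe}, this is at most $j_-+L=g-L$, except with probability $o(1)$.

Together with \eqref{eq:tail}, this yields
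\begin{equation*}
\frac{\E\Phi(\tau)}{\Phi(0)}\leq e^{-1}+e^8o(1)+CL\sum_{r\geq4L}e^{(2r+2)/L-cr},
\end{equation*}
which is at most $1/2$ for large $L$.
\end{IEEEproof}

\subsection*{Proofs of the main results}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:ladder}]
Apply Lemma~\ref{lem:stage} repeatedly until $N=0$ or $G$ is not regular, and call this a \emph{run}. Since $\Phi\geq1$ while the run continues, it ends almost surely. The mean of $\Phi$ at its end is at most the initial value. If $N$ exceeds $h$, the run ends at once with $G=K+1$. By Markov's inequality, a run started at $G=g$ satisfies
\begin{equation}\label{eq:run}
\Prob(\text{it ends with }N>0\text{ and }G\geq g')\leq e^{(g-g')/L}.
\end{equation}

\emph{Part 2).} Take $\delta_0=\delta/(5L)$. Every index $g\leq K-3L$ is then regular, so the failure probability is at most $e^3\,\E e^{(G(0)-K)/L}$. In every state, $G\leq x+N$, because $j-x-Z[x,j)$ counts guards with value $1$. This gives the first bound. In a uniformly random state, $Z[x,x+i)$ is hypergeometric with mean at least $i/2$. Since $a\geq4$, we get $\Prob(G>x+r)\leq\sum_{i>r}e^{-i/8}$. As $L\geq16$, the mean of $e^{(G-x)/L}$ is bounded, which gives the second bound.

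\emph{Part 1).} Suppose that $0<N\leq\ell_s$ and $\eta_s=0$ for some $s\leq K$, and put $y=s-5L$. Consider the event that
\begin{itemize}
\item all guards in $[y,s]$ are $0$-safe, in the sense of the proof of Lemma~\ref{lem:safe};
\item for each $j\in(s,K]$, at least $(j-s)/a$ of the guards in $(s,j]$ are $0$-safe;
\item $U_1(s_0\wedge\theta)<3$.
\end{itemize}
The first condition has probability $q^{5L+1}$. The second is independent of it and asks a random walk with positive drift $q-1/a$ to stay nonnegative. By \eqref{eq:uptime}, the event thus has probability at least some $c_1>0$ for large $n$.

On this event, guard $s$ keeps $N\leq\ell_s$ until time $s_0$, when all $0$-safe guards are $0$. By \eqref{eq:ladder}, the signal is then $0$ for as long as $N>\ell_y$. Once $N\leq\ell_y$, either $N=0$ or $G\leq G_y=y$. In the latter case, start a run. By \eqref{eq:run}, with probability at least $1/2$ it ends with $N=0$ or $G<s-4L$.

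We call these steps a \emph{round}. With probability at least $c_1/2$, a round never exceeds $h$ and ends either at $N=0$ or at an index $G=g<s-4L$ with
\begin{equation}\label{eq:wide}
\ell_{g+3L}-\ell_{g-2L}>\delta n .
\end{equation}
In the second case, \eqref{eq:zeros} provides a guard with value $0$ and index in $[x,g]$, which serves as $s$ in the next round. The final indices of successive rounds therefore strictly decrease. The left sides of \eqref{eq:wide} sum over $g$ to at most $5Lh$, so at most $5L/\delta$ indices satisfy it. Starting with $s=K$, the process succeeds with probability at least $(c_1/2)^{1+5L/\delta}$.
\end{IEEEproof}

We use two ladders below. For the \emph{leader ladder} of height $h$, value $1$ means cooperation, and $d=1$ if and only if all highest earners cooperate. Split $\{1,\ldots,h\}$ into the intervals led by different agents. Their right ends are the rungs, and their leaders are the guards. Lemma~\ref{lem:veto} gives \eqref{eq:ladder}. The imitation dynamics agree with this copying process unless they reach a state in which both strategies have a highest earner. They then stay in that state forever. A relay has no such state.

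For the \emph{relay ladder}, value $1$ means defection, and $d=1$ if and only if all highest earners defect. The rungs are $n-k_m<n-k_{m-1}<\cdots$, and the guards are $i_m,i_{m-1},\ldots$ from Lemma~\ref{lem:relay}. The list may be cut off at any rung. Lemmas~\ref{lem:veto} and~\ref{lem:relay} give \eqref{eq:ladder}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:majority}]
Put $p=1/2-\epsilon/2$. By enlarging $C$, we may assume that $\mu$ is small, and hence that $n\geq1/\mu$ is large. We may also assume $k<n$. If the majority defects, use the leader ladder of height $\lfloor pn\rfloor$. If it cooperates, use the relay ladder with all rungs up to $pn$. In both cases, $N$ counts the minority, the gaps between rungs are at most $2\mu n$, and $h\geq pn-2\mu n$. Since $\ell_x\leq(1/2-\epsilon)n+2\mu n$, we get $K-x\geq\epsilon/(4\mu)-2$. Now apply part 2) of Proposition~\ref{prop:ladder}.
\end{IEEEproof}

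\begin{IEEEproof}[Proof of Theorem~\ref{th:minority}]
In the leader ladder of height $k$, guard $K$ is the leader at $k$ and has value $0$. By part 1) of Proposition~\ref{prop:ladder}, the copying process succeeds with probability at least $c$. The imitation dynamics follow its path or stop on it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:threshold}]
Write $k=k_n$.

\emph{Part 1).} For $p>1/2$, apply Theorem~\ref{th:majority} to $\Pop_{\{1,\ldots,n-1\}}$. For $p<1/2$ and large $n$, the initial leader defects with probability at least $1/2$. Theorem~\ref{th:minority} then gives $\bar\rho(k)\leq1-c/2$ in every PD population.

For $p=1/2$, fix $M$ and $T$, and take $\Pop_J$ with $J=\{k-M+1,\ldots,k\}$. Counting defectors, it has a ladder with rungs $\ell_j=n-k+j-1$ for $1\leq j\leq M$, whose $j$th guard is agent $k+1-j$. If $N$ falls below $\ell_1$, then agent $k$ cooperates, and full cooperation follows. Apply Lemma~\ref{lem:window} with $j_-=s=1$ and $j_+=M$. As $n\to\infty$, the environment on $[1,M]\times[0,T]$ converges in total variation to the stationary $1/2$-environment. Hence $\liminf_n\bar\rho(k)$ is at least the probability that, in this environment, the walker started from $1$ reaches $(-\infty,1]$ by time $T$ without first exceeding $M$. By Lemma~\ref{lem:walker}, this tends to one as $T,M\to\infty$. Letting $M$ grow slowly enough with $n$ gives the required sequence.

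\emph{Part 2).} Let $p>3/4$, and choose $p_1\in(2-2p,1/2)$. The population $\Pop_{\{1,\ldots,n-1\}}$ has a relay ladder with $\ell_j=j$ and $K=\lfloor p_1n\rfloor$. Here $x=N=n-k$, so $K-x-N\geq cn$ for large $n$. Part 2) of Proposition~\ref{prop:ladder} gives $\underline\rho(k)\geq1-Ce^{-cn}$.

For $p<1/2$, use $\underline\rho\leq\bar\rho$. For $1/2\leq p<3/4$, choose $p_1\in(2p-1,1/2)$ and put $k'=\lfloor p_1n\rfloor$. For large $n$, we have $k-k'+1\leq n-k$. So any PD population has a state with $k$ cooperators in which the leaders of all levels $k',\ldots,k$ defect. From this state, $n^C$ decreases to $k'$, where the leader still defects. Theorem~\ref{th:minority} gives $\underline\rho(k)\leq1-c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:mutant}]
Let $m=\lceil2n/3\rceil$. Counting defectors, the population has a ladder with $\ell_j=j$ and $K=n-m\leq n/3$, whose $j$th guard is agent $n-j$. Part 2) of Proposition~\ref{prop:ladder} with $x=N=1$ bounds $\rho_D$. A single cooperator is agent $m$ with probability $1/n$. In that case, $n^C$ rises to $m$ while she keeps cooperating. Then $N=K$ and guard $K$ is $0$, so part 1) gives $\rho_C\geq c/n$.
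\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:random}]
For $z\in[0,1]$, put
\begin{align*}
f_i(z)&=W_i(\cos\Theta_i+z\sin\Theta_i)\\
&=\sqrt{1+z^2}\,W_i\cos(\Theta_i-\arctan z),
\end{align*}
and $f=\max_if_i$. Then $i\in\V_k$ if and only if $f_i(k/n)\geq f(k/n)-\gamma$. The first relay condition holds almost surely.

Define $w$ by $\Prob(W_1>w)=1/n$. Then $w\to\infty$ and $w=n^{o(1)}$. Gaussian tail asymptotics give $n\Prob(W_1>we^{-s})=w^{s+o(1)}$ for each fixed real $s$. So for fixed $s>0$, with probability tending to one, no $W_i$ exceeds $we^s$, and each of finitely many given subintervals of $[0,\pi/2]$ contains the angle of an agent with $W_i>we^{-s}$. It follows that $f(z)/w\to\sqrt{1+z^2}$ in probability, uniformly in $z$. Hence, in probability and uniformly over $k$ and $i\in\V_k$,
\begin{equation*}
W_i/w\to1,\qquad\Theta_i-\arctan(k/n)\to0 .
\end{equation*}
The second limit shows that $\mu\to0$ in probability.

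Let $\xi_i=(W_i/w)(\cos\Theta_i,\sin\Theta_i)$, so that $f_i(z)/w=\xi_i\cdot(1,z)$. With probability tending to one, all $|\xi_i|$ are at most $e^{1/4}$, and the points of all veto holders lie in the annulus $e^{-1/4}\leq|\xi|\leq e^{1/4}$. Assume this. On the annulus, the density of $\xi_i$ is at most $w^{1/4+o(1)}/n$.

Take a grid of $O(w)$ points in $[0,1]$ with spacing at most $1/w$. Suppose that $\V_k\cup\V_{k+1}$ contains three agents. The functions $f_i/w$ and $f/w$ are $2$-Lipschitz, and $1/n\leq1/w$. So at the grid point $z$ nearest to $k/n$, the three values $\xi_i\cdot(1,z)$ differ by $O(1/w)$. Given $z$ and the first agent's point, each of the other two points then lies in a part of the annulus of area $O(1/w)$. A union bound over grid points and triples gives probability at most
\begin{equation*}
O(w)\,n^3\big(w^{1/4+o(1)}/n\big)^3\,O(w^{-2})=w^{-1/4+o(1)} .
\end{equation*}
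In the same way, $\V_1$ or $\V_{n-1}$ contains two agents with probability at most $w^{-1/2+o(1)}$. The population is therefore a relay with probability tending to one. The remaining claim follows from Theorem~\ref{th:majority}, applied conditionally on the payoffs.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{apesteguia} J.~Apesteguia, S.~Huck, and J.~Oechssler, ``Imitation---theory and experimental evidence,'' \emph{J. Econ. Theory}, vol.~136, pp.~217--235, 2007.
\bibitem{nowakmay} M.~A. Nowak and R.~M. May, ``Evolutionary games and spatial chaos,'' \emph{Nature}, vol.~359, pp.~826--829, 1992.
\bibitem{santos} F.~C. Santos and J.~M. Pacheco, ``Scale-free networks provide a unifying framework for the emergence of cooperation,'' \emph{Phys. Rev. Lett.}, vol.~95, 098104, 2005.
\bibitem{hauser} O.~P. Hauser, A.~Traulsen, and M.~A. Nowak, ``Heterogeneity in background fitness acts as a suppressor of selection,'' \emph{J. Theor. Biol.}, vol.~343, pp.~178--185, 2014.
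\bibitem{foster} H.~Foster, V.~Knight, and S.~Krapohl, ``The cooperation ceiling: Extrinsic population dynamics and the intrinsic escape,'' arXiv:2606.31740, 2026.
\bibitem{fu} Y.~Fu and P.~Ramazi, ``Evolutionary matrix-game dynamics under imitation in heterogeneous populations,'' arXiv:2006.03438, 2020.
\bibitem{aghaeeyan} A.~Aghaeeyan and P.~Ramazi, ``From discrete to continuous highest-earning imitation dynamics,'' arXiv:2605.09831, 2026.
\bibitem{hollander} F.~den Hollander, R.~S. dos Santos, and V.~Sidoravicius, ``Law of large numbers for non-elliptic random walks in dynamic random environments,'' \emph{Stochastic Process. Appl.}, vol.~123, pp.~156--190, 2013; arXiv:1103.2805.
\bibitem{fudenberg} D.~Fudenberg and L.~A. Imhof, ``Imitation processes with small mutations,'' \emph{J. Econ. Theory}, vol.~131, pp.~251--262, 2006.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
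\bibitem{peres} Y.~Peres, A.~Stauffer, and J.~E. Steif, ``Random walks on dynamical percolation: Mixing times, mean squared displacement and hitting times,'' \emph{Probab. Theory Related Fields}, vol.~162, pp.~487--530, 2015.
\bibitem{ethier} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. New York: Wiley, 1986.
\end{thebibliography}
\end{document}
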